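# Preserving the Deployment of 3D Source-Seeking Swarms: Nearly Sharp Gains on SO(3) and Arbitrary Direction Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant-speed 3D unicycles that must align with an ascending direction without becoming coplanar. Let $s$ be their speed, $D_0$ the initial radius of the swarm, and $h_0^2$ the smallest eigenvalue of its initial covariance. For a shared reference whose unknown rate is at most $\omega_m$, Bautista and García de Marina require a gain of order $sD_0/h_0^2$ for non-degeneracy. For the same controller and hypotheses, we show that any gain above $C_*s/h_0+\omega_m/\pi$ suffices, where the constant $C_*\approx1.91$ is optimal. We also show that no gain protects that controller from collapse at the source, where the rate bound fails. We then give a distributed controller, on a fixed connected undirected graph, that preserves non-degeneracy for all initial attitudes and for arbitrary individual estimates of the direction. The angular rate it needs for this is optimal in the worst case up to an absolute factor. It aligns the robots whenever the estimates are accurate and the direction varies slowly.

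**Keywords:** Multi-agent systems, Source Seeking, Attitude Control, Constant-Speed Vehicles, Nonlinear Control

## 1. Introduction

A team of aircraft or underwater gliders looking for the origin of a chemical leak or a radio signal can compare its readings to decide where to go. The comparison reveals all three spatial directions only if the vehicles do not lie in a plane. Vehicles that cannot brake deform their formation when they turn, so steering may destroy the geometry on which sensing depends.

Acuaviva et al. (2024a) and Bautista et al. (2024) computed ascending directions from general non-degenerate deployments. For planar unicycles, Acuaviva et al. (2024b) bounded the deformation by unwrapping the heading angles, which makes the heading differences independent of the reference. Building on their note of 2024, Bautista and García de Marina (2025), cited below as [BG], treated the 3D case with logarithmic feedback on $\mathrm{SO}(3)$. Their main theorem is the closest result to ours and, to our knowledge, the strongest available for this problem. It assumes an exactly shared reference, a bound on its rate for all time, and initial attitude errors below $\pi$. Its authors observe that its gain is conservative.

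In this paper, we improve that theorem in two ways.

1. Keeping the controller and the hypotheses, we determine the worst-case necessary gain up to the additive term $\omega_m/\pi$ (Theorem 1). In the example of [BG], the certified gain falls from 413 to about 4.4, and a gain of 4.3 can fail.
2. With a new controller, in which neighbors exchange one vector, we remove all three hypotheses from the non-degeneracy guarantee (Theorem 2). Alignment then needs only a slow direction and a small mean-square estimation error on the time interval of interest. Under explicit conditions on the field and the estimates, the swarm reaches a neighborhood of the source and stays there (Corollary 1).

Several ideas come from elsewhere. The first result is a contraction argument (Lohmiller and Slotine, 1998) that reflects the convexity of the squared distance between rotations (Hartley et al., 2013). The second coordinates centers of rotation, as in Sepulchre et al. (2007) and Scardovi et al. (2008). Spending surplus speed on loops or oscillations appears in Frew et al. (2008), Sun et al. (2018) and Xu et al. (2025), and recalls the spirals of Nash (1954). We also use dynamic average consensus (Kia et al., 2019) and sample-and-hold feedback (Clarke et al., 1997). What we add is a sharp integral estimate and a center, defined for every attitude, whose velocity can be assigned exactly.

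Section 2 states the problem. Section 3 analyzes the logarithmic controller, and Section 4 develops the new one. Section 5 compares the gains, and Section 6 concludes.

## 2. Preliminaries and Problem Statement

We write $e_1,e_2,e_3$ for the standard basis, $\|\cdot\|$ for the Euclidean norm, and $\mathbb S^2$ for the unit sphere. The hat map is given by $a^\wedge b=a\times b$, and $\vee$ is its inverse. A bar denotes an average over the robots. Differential relations hold almost everywhere.

### 2.1 Robot Kinematics and Deployments

Robot $i\in\{1,\dots,N\}$ has position $p_i$ and attitude $R_i=[x_{B_i}\ y_{B_i}\ z_{B_i}]\in\mathrm{SO}(3)$, with

$$\dot p_i=s\,x_{B_i},\qquad \dot R_i=R_i\,\omega_i^\wedge. \tag{1}$$

The speed $s>0$ is fixed and $\omega_i$ is the input. Let $p_c=\bar p$, $x_i=p_i-p_c$, $p_{ij}=p_i-p_j$, and

$$P=\frac1N\sum_i x_ix_i^\top,\qquad D=\max_i\|x_i\|,\qquad h=\sqrt{\lambda_{\min}(P)}.$$

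We call $h$ the *thickness*. The deployment is *non-degenerate* if $h>0$. The initial values $D_0,h_0$ satisfy $D_0^2\ge\operatorname{tr}P(0)\ge3h_0^2$.

**Lemma 1.** If $\|p_{ij}(t)-p_{ij}(0)\|\le2b$ for all $i,j$, then $h(t)\ge h_0-b$ and $D(t)\le D_0+2b$.

*Proof.* Let $\Delta_i=p_i(t)-p_i(0)$ and $e\in\mathbb S^2$. The numbers $e\cdot\Delta_i$ lie in an interval of length $2b$, so their standard deviation is at most $b$. The standard deviation of the numbers $e\cdot p_i$ is $\sqrt{e^\top Pe}$. Since standard deviation is a seminorm, $\sqrt{e^\top P(t)e}\ge h_0-b$. Also, $\|x_i(t)-x_i(0)\|=\|\Delta_i-\bar\Delta\|\le2b$. ∎

Our lower bounds use the four-robot deployment

$$\mathcal D(A,\ell):\qquad x_{1,2}=(\pm A,-\ell,0),\qquad x_{3,4}=(0,\ell,\pm A).$$

Its covariance is $\operatorname{diag}(A^2/2,\ell^2,A^2/2)$. Thus $\mathcal D(A,h_0)$ has thickness $h_0$ when $A\ge\sqrt2h_0$, which we always assume, and $\mathcal D(A,0)$ is degenerate.

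### 2.2 The Ascending Direction and the Control Problem

For a scalar field $\sigma$, the direction used in [BG] is

$$m_d=\frac{L_\sigma}{\|L_\sigma\|},\qquad L_\sigma=\frac1{ND^2}\sum_i\sigma(p_i)\,x_i. \tag{2}$$

As in the main theorem of [BG], we treat $m_d(t)\in\mathbb S^2$ as a given signal, except in Proposition 2 and Corollary 1. Let $\delta_i$ be the angle between $x_{B_i}$ and $m_d$.

**Problem 1.** Given $h_0>0$ and $\delta^*\in(0,\pi)$, find inputs such that (i) every $\delta_i(t)$ approaches $[0,\delta^*]$ exponentially, and (ii) $h(t)>0$ for all $t\ge0$.

The setting of [BG] is the following. We use it only for Theorem 1 and the results leading to it.

**Assumption 1.** The robots share a locally Lipschitz reference $R_d(t)\in\mathrm{SO}(3)$ with $R_de_1=m_d$ and $\dot R_d=R_d(\Omega_d^k+\Omega_d^u)$. The term $\Omega_d^k$ is known, and $\|(\Omega_d^u)^\vee\|\le\omega_m$. The rotation angle $\mu_i$ of the error $E_i=R_d^\top R_i$ satisfies $\mu_i(0)<\pi$.

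The controller of [BG] is

$$\omega_i^\wedge=-k\log E_i+E_i^\top\Omega_d^kE_i. \tag{3}$$

Its main theorem states that (3) solves Problem 1 for $k=\max\{k_1,k_2\}$, where

$$k_1=\frac{\sqrt2\,\omega_m}{\delta^*},\qquad k_2=\frac{2\pi s}{\sqrt{D_0^2+h_0^2}-D_0}\ge\frac{4\pi sD_0}{h_0^2}. \tag{4}$$

## 3. Nearly Sharp Gains for Logarithmic Control on SO(3)

### 3.1 Alignment and Contraction under an Unknown Rotation

In [BG], the displacement bound is proved for a fully known reference rate, and a remark extends it to unknown rates. With an unknown rate the errors $\mu_i$ need not vanish, so the extension needs an estimate of the distance between two robots' attitudes. We supply one here.

Under (3), the known term cancels and $\dot E_i=-\Omega_d^uE_i-kE_i\log E_i$. Represent $E_i$ by the unit quaternion $q_i=(\cos\theta_i,\sin\theta_i\,l_i)\in\mathbb R^4$, where $\theta_i=\mu_i/2$ and $l_i$ is the rotation axis. With $\mathbf 1=(1,0,0,0)$ and $g(\theta)=\theta/\sin\theta$, the error equation becomes

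$$\dot q_i=S(t)q_i+k\,g(\theta_i)(\mathbf 1-\cos\theta_i\,q_i). \tag{5}$$

Here $S(t)$ is left multiplication by the pure quaternion $-\frac12(\Omega_d^u)^\vee$. It is skew-symmetric and common to all robots.

**Lemma 2.** Let Assumption 1 hold and $k':=k-\omega_m/\pi>0$. Then the solution of (1), (3) exists for all $t\ge0$, and

$$\delta_i(t)\le\mu_i(t)\le\mu_i(0)e^{-kt}+\frac{\omega_m}{k}(1-e^{-kt}). \tag{6}$$

Moreover, with $\vartheta(t)=\frac\pi2e^{-k't}$, each ratio $\|q_i-q_j\|/\sin\vartheta$ is non-increasing.

*Proof.* The first component of (5) gives

$$\frac{d}{dt}\cos\theta_i\ge\Big(k\theta_i-\frac{\omega_m}2\Big)\sin\theta_i,$$

so $\dot\theta_i\le-k\theta_i+\omega_m/2$. This also holds almost everywhere on $\{\theta_i=0\}$, where $\dot\theta_i=0$. The bound on $\mu_i$ follows. It keeps $\mu_i$ away from $\pi$, so the solution is global. A rotation by $\mu_i$ turns any vector by at most $\mu_i$, whence $\delta_i\le\mu_i$.

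Let $z=q_i\cdot q_j$, $c_i=\cos\theta_i$, $g_i=g(\theta_i)$ and $\alpha(\theta)=\theta\cot\theta$. The terms containing $S$ cancel in $\dot z$, and

$$\begin{aligned}\dot z/k&=g_i(c_j-c_iz)+g_j(c_i-c_jz)\\&=\big(\alpha(\theta_i)+\alpha(\theta_j)\big)(1-z)+(g_i-g_j)(c_j-c_i).\end{aligned}$$

The last product is nonnegative because $g$ increases and the cosine decreases.

On $[0,\pi/2]$, the function $\alpha$ decreases from $1$ to $0$. It is concave, since $\alpha''=2(\alpha-1)/\sin^2\theta$. Put $\epsilon=\omega_m/(\pi k)$. By (6), $\theta_i\le(1-\epsilon)\frac\pi2e^{-kt}+\epsilon\frac\pi2$. Hence

$$k\alpha(\theta_i)\ge k(1-\epsilon)\,\alpha\big(\tfrac\pi2e^{-kt}\big)\ge k'\alpha(\vartheta).$$

Since $\|q_i-q_j\|^2=2(1-z)$, we obtain

$$\frac d{dt}\|q_i-q_j\|^2\le-2k'\alpha(\vartheta)\|q_i-q_j\|^2.$$

The function $\sin^2\vartheta$ satisfies the corresponding equality, which proves the claim. ∎

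### 3.2 Deployment Deformation

Define

$$F(y)=2y\sqrt{1-y^2},\qquad C_*=\max_{0\le\lambda\le1}\int_0^{\pi/2}F(\lambda\sin\theta)\,\frac{d\theta}\theta. \tag{7}$$

Since $F(y)\le2y$, we have $C_*\le\pi$. Numerical quadrature gives $C_*\approx1.91$, attained near $\lambda=0.93$. No proof uses this decimal value.

**Proposition 1.** Under the hypotheses of Lemma 2, $\|p_{ij}(t)-p_{ij}(0)\|\le2C_*s/k'$ for all $i,j$ and $t\ge0$.

*Proof.* Let $y=\|q_i-q_j\|/2\in[0,1]$. The rotation angle $\Theta$ of $E_i^\top E_j$ satisfies $\cos(\Theta/2)=|q_i\cdot q_j|=|1-2y^2|$. Therefore

$$\|\dot p_{ij}\|=s\|(E_i-E_j)e_1\|\le2s\sin(\Theta/2)=2sF(y).$$

The function $F$ increases up to $1/\sqrt2$ and decreases afterwards, so an upper bound on $y$ alone is not enough.

By Lemma 2, $y(t)=\lambda(t)\sin\vartheta(t)$ with $\lambda$ non-increasing and $\lambda(0)\le1$. In particular, $y\to0$. If $y(0)\le1/\sqrt2$, put $t_*=0$. Otherwise choose $t_*$ with $y(t_*)=1/\sqrt2$. With $\lambda_*=\lambda(t_*)$, we have

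$$y\ge\lambda_*\sin\vartheta\ge1/\sqrt2\quad(t<t_*),\qquad y\le\lambda_*\sin\vartheta\le1/\sqrt2\quad(t\ge t_*).$$

In both ranges, $F(y)\le F(\lambda_*\sin\vartheta)$. Substituting $dt=-d\vartheta/(k'\vartheta)$ gives $\int_0^\infty F(y)\,dt\le C_*/k'$. ∎

We can now state the first main result.

**Theorem 1.** Fix $s,h_0>0$, $\omega_m\ge0$ and $\delta^*\in(0,\pi)$.

(a) Under Assumption 1, the controller (3) solves Problem 1 whenever

$$k\ge\frac{\omega_m}{\delta^*}\qquad\text{and}\qquad k>\frac{C_*s}{h_0}+\frac{\omega_m}\pi. \tag{8}$$

In that case $h(t)\ge h_0-C_*s/(k-\omega_m/\pi)>0$ for all $t\ge0$.

(b) If $0<k<\max\{\omega_m/\delta^*,\,C_*s/h_0\}$, there is a four-robot instance satisfying Assumption 1 and $\|\dot m_d\|\le\omega_m$ in which (3) does not solve Problem 1. Its initial radius can be any $D_0\ge\sqrt3h_0$.

*Proof.* Part (a) follows from (6), Proposition 1 and Lemma 1. For (b), start from $\mathcal D(A,h_0)$ with $A^2=D_0^2-h_0^2$.

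Suppose $k<\omega_m/\delta^*$. Take $R_d=\exp(\omega_mt\,e_3^\wedge)$, $\Omega_d^k=0$ and $R_i(0)=I$. Then $\delta_i=\mu_i=\frac{\omega_m}k(1-e^{-kt})$. This either reaches $\pi$, where (3) is undefined, or converges to a value above $\delta^*$.

Suppose $k<C_*s/h_0$. Let $\lambda$ attain the maximum in (7), and put $c=\sqrt{1-\lambda^2}$. Take $\Omega_d^u=0$. Give robots 1 and 2 the error axis $(c,\lambda,0)$, and robots 3 and 4 the axis $(c,-\lambda,0)$, all with half-angle $\theta_0\in(0,\pi/2)$. The axes stay fixed and $\theta=\theta_0e^{-kt}$. By Rodrigues' formula,

$$E_ie_1=(1-2\lambda^2\sin^2\theta)e_1\pm b,\qquad b=2\lambda\sin\theta\,(c\sin\theta\,e_2-\cos\theta\,e_3),$$

with the plus sign for robots 1 and 2. Note that $\|b\|=F(\lambda\sin\theta)>0$.

Choose $R_d(t)$ to be the rotation about $e_1$ that takes $b(t)$ to $\|b(t)\|e_2$, and let its rate be the known term $\Omega_d^k$. Then $m_d\equiv e_1$, and the deployment is $\mathcal D(A,\ell(t))$ with $\dot\ell=-sF(\lambda\sin\theta)$. The total decrease of $\ell$ is

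$$\frac sk\int_0^{\theta_0}F(\lambda\sin\theta)\frac{d\theta}{\theta},$$

which exceeds $h_0$ for $\theta_0$ close to $\pi/2$. Hence $\ell$ vanishes in finite time. ∎

**Remark 1.** The gain (4) always satisfies (8), because $\omega_m/\pi\le k_1/\sqrt2$ and $C_*s/h_0\le k_2/(4\sqrt3)$. Thus Theorem 1 contains the theorem of [BG]. The example in (b) uses a known roll, as [BG] allows. For a constant $R_d$, the choice $\lambda=1$ gives the slightly smaller lower bound $\operatorname{Si}(\pi)s/h_0\approx1.85\,s/h_0$, where $\operatorname{Si}$ is the sine integral.

### 3.3 Collapse at the Source

The direction (2) can reverse when the swarm crosses the source, which violates the rate bound. Raising the gain does not repair this.

**Proposition 2.** Let $\sigma(p)=\sigma_{\max}-\|p\|^2$. For every $k,s,h_0>0$, there is a four-robot solution of (1)–(3), with arbitrarily small initial attitude errors, that becomes degenerate in finite time. Along it, $m_d$ is undefined only at isolated instants.

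*Proof.* Consider a deployment $\mathcal D(A,\ell)$ with centroid $Xe_1$. All $\|x_i\|$ are equal, so $L_\sigma=-2Pp_c/D^2$ and $m_d=-\operatorname{sgn}(X)e_1$. Complete $R_d$ by $R_de_3=e_3$, and take $\Omega_d^k=0$.

Let robots 1 and 2 have attitude $\exp((\frac\pi2+\varphi)e_3^\wedge)$, where $|\varphi|<\pi/2$, and let robots 3 and 4 have its inverse. The closed loop preserves this form and reduces to

$$\dot X=-s\sin\varphi,\qquad\dot\varphi=k\big(\tfrac\pi2\operatorname{sgn}X-\varphi\big),\qquad\dot\ell=-s\cos\varphi.$$

Start with $\ell=h_0$, $X<0$, and $\varphi$ as close to $-\pi/2$ as desired. Then $|\varphi|$ increases until $X$ first vanishes, when it has some value $a_0\in(0,\pi/2)$.

Between consecutive zeros of $X$, the angle $\varphi$ is monotone. Integrating $dX/d\varphi$ shows that the values $a_j$ of $|\varphi|$ at these zeros satisfy

$$\int_0^{a_{j+1}}\frac{\sin\varphi\,d\varphi}{\pi/2-\varphi}=\int_0^{a_j}\frac{\sin\varphi\,d\varphi}{\pi/2+\varphi}.$$

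Consequently $0<a_{j+1}<a_j$ and

$$1-\cos a_{j+1}\ge\frac{\pi-2a_j}{\pi+2a_j}(1-\cos a_j).$$

If $\sum a_j$ were finite, the product of these factors would be positive and $a_j$ would not tend to zero, a contradiction. Since $|\dot\varphi|\le\pi k$, the $j$th excursion lasts at least $a_j/(\pi k)$. The zeros of $X$ therefore do not accumulate in finite time. Throughout, $|\varphi|\le a_0$, so $\dot\ell\le-s\cos a_0<0$ and $\ell$ reaches zero. ∎

This example is symmetric, and we do not claim that collapse is typical. It shows that the rate bound cannot be dropped from a guarantee for (3).

## 4. Geometric Control for Arbitrary Direction Estimates

We now drop Assumption 1. Robot $i$ knows its attitude in the common frame and has its own measurable estimate $\hat m_i(t)\in\mathbb S^2$. The robots communicate over a fixed connected undirected graph with neighbor sets $\mathcal N_i$ and algebraic connectivity $\lambda_2>0$.

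Fix $\gamma>0$ and let $r=s/\gamma$. Each robot will move on a sphere of radius $r$ whose center can slow down, stop and reverse.

### 4.1 A Center with Assignable Velocity

We omit the robot index. Let $v(t)$ be a $C^1$ signal with $\|v\|<1$, and define

$$n=\frac{z_B\times(x_B-v)}{\|z_B\times(x_B-v)\|},\qquad\tau=n\times z_B,\qquad c=p-rn.$$

The numerator of $n$ has component $1-v\cdot x_B>0$ along $y_B$. Hence these vectors are smooth functions of $(R,v)$ for every attitude, and $(\tau,n,z_B)$ is a right-handed orthonormal frame. Put $a=n\cdot x_B$ and $\beta=n\cdot y_B$. Since $n\cdot(x_B-v)=0$,

$$a=n\cdot v,\qquad\beta=\sqrt{1-a^2}>0,\qquad x_B=an+\beta\tau.$$

The complex number $w=v\cdot\tau+\mathrm i\,v\cdot z_B$ satisfies

$$\|x_B-v\|=|\beta-w|,\qquad\beta^2-|w|^2=1-\|v\|^2. \tag{9}$$

For a piecewise constant scalar $\psi$, define the input by

$$R\omega=-\gamma(v\cdot z_B)\,\tau-\psi\,n+\frac{n\cdot\dot v-\gamma\|x_B-v\|^2}{\beta}\,z_B. \tag{10}$$

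**Proposition 3.** For every initial attitude, (1), (10) has a unique global solution, and $\dot c=sv$. Moreover,

$$\dot w=-\mathrm i\psi w+f,\qquad|f|\le\|\dot v\|+\gamma\|x_B-v\|. \tag{11}$$

*Proof.* The attitude equation is smooth on the compact group $\mathrm{SO}(3)$ and piecewise continuous in time, which gives existence and uniqueness. From $\dot z_B=R\omega\times z_B$, $\dot x_B=R\omega\times x_B$ and $x_B\times n=\beta z_B$, we get

$$\dot z_B=\gamma(v\cdot z_B)n-\psi\tau,\qquad n\cdot\dot x_B=n\cdot\dot v-\gamma\|x_B-v\|^2.$$

Differentiating $n\cdot z_B=0$ and $n\cdot(x_B-v)=0$ then gives

$$\dot n\cdot z_B=\gamma(x_B-v)\cdot z_B,\qquad\dot n\cdot(x_B-v)=\gamma\|x_B-v\|^2.$$

So $\dot n-\gamma(x_B-v)$ is orthogonal to $z_B$, to $x_B-v$ and to $n$. These vectors span $\mathbb R^3$. Thus $\dot n=\gamma(x_B-v)$, and $\dot c=sx_B-r\dot n=sv$.

Orthonormality of the frame now yields $\dot\tau=-\gamma(\beta-v\cdot\tau)n+\psi z_B$. Therefore

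$$\dot w=-\mathrm i\psi w+(\dot v\cdot\tau+\mathrm i\,\dot v\cdot z_B)-\gamma a(\beta-w),$$

and (11) follows from (9). ∎

The scalar $\psi$ does not affect the center, so it is free to serve alignment. By (9), we want $w$ near the positive real axis. Let $T=1/(5\gamma)$ and set

$$\psi(t)=\frac{\arg w(jT)}T,\qquad t\in[jT,(j+1)T),\quad j=0,1,\dots, \tag{12}$$

where $\arg\in(-\pi,\pi]$ and $\arg0=0$.

**Lemma 3.** Suppose that $1-\|v\|^2\le\rho^2$ and $\|\dot v\|\le2\gamma\rho$ on $[t',t]$, for a constant $\rho>0$. Under (10) and (12),

$$\|x_B(t)-v(t)\|\le7\rho+12\cdot2^{-5\gamma(t-t')}.$$

*Proof.* The function $d(w)=\big|w-|w|\big|$ is 2-Lipschitz and at most 2 on the unit disc. By (9), $0\le\beta-|w|\le\rho$, so $\|x_B-v\|\le\rho+d(w)$.

Take a sampling instant $jT\in[t',t]$, and let $d_j=d(w(jT))$. On the following sampling period, let $w^0$ solve $\dot w^0=-\mathrm i\psi w^0$ with $w^0(jT)=w(jT)$. Its argument moves linearly to zero. Hence $d(w^0)\le d_j$, and $d(w^0)=0$ at the end of the period.

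Put $\Delta=|w-w^0|$. On this period, up to time $t$, we have $\|x_B-v\|\le\rho+d_j+2\Delta$. So (11) gives $\dot\Delta\le\gamma(3\rho+d_j+2\Delta)$, and

$$2\Delta\le(e^{2/5}-1)(3\rho+d_j)\le\tfrac12(3\rho+d_j).$$

It follows that $\|x_B-v\|\le\frac52\rho+\frac32d_j$ there, and that $d_{j+1}\le\frac12(3\rho+d_j)$ if $(j+1)T\le t$.

Let $j_0T$ and $j_1T$ be the first and last sampling instants in $[t',t]$. Iteration gives $d_{j_1}\le3\rho+2\cdot2^{-(j_1-j_0)}$. Since $j_1-j_0\ge5\gamma(t-t')-2$, the claim follows. If $[t',t]$ contains no sampling instant, the claimed bound exceeds 2 and is trivial. ∎

### 4.2 Distributed Velocity Commands

Fix $\varepsilon\in(0,1/2)$, $\nu=1-2\varepsilon$ and $\kappa\ge2\gamma\sqrt N/(\varepsilon\lambda_2)$. From zero initial conditions, robot $i$ integrates

$$\dot\xi_i=\nu\hat m_i-\kappa\sum_{j\in\mathcal N_i}(\xi_i-\xi_j),\qquad\dot u_i=\gamma(\dot\xi_i-u_i),\qquad\dot v_i=\gamma(u_i-v_i). \tag{13}$$

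Only $\xi_i$ is transmitted, and no estimate is differentiated. If the estimates are identical, the coupling vanishes and no communication is needed. We write $\bar m$ for the average of the $\hat m_i$. The purpose of the second filter is part (b) below, which offsets the denominator $\beta$ in (10).

**Lemma 4.** For arbitrary measurable estimates, the following hold.

(a) For all $t\ge0$, $\|u_i\|,\|v_i\|\le1-\varepsilon$ and $\big\|\int_0^t(v_i-\bar v)\big\|\le\varepsilon/(2\gamma)$.

(b) For all $t\ge0$ and $e\in\mathbb S^2$, $|e\cdot\dot v_i|\le3\gamma\sqrt{1-(e\cdot v_i)^2}$.

(c) Suppose that on an interval $[t_1,t_2)$ the direction $m_d$ is Lipschitz and

$$\|\dot m_d\|\le\omega_m,\qquad\frac1N\sum_i\|\hat m_i-m_d\|^2\le\eta^2. \tag{14}$$

On that interval, each of $\|u_i-m_d\|$, $\|v_i-m_d\|$ and $\sqrt{1-\|v_i\|^2}$ is at most

$$\rho(t)=\eta+\sqrt6\Big(\frac{\omega_m}\gamma+\sqrt\varepsilon\Big)+3e^{-\gamma(t-t_1)/4}.$$

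*Proof.* (a) Let $H$ be causal convolution with $\gamma e^{-\gamma t}$. It does not increase the supremum norm. Equation (13) gives

$$u_i=\gamma(\xi_i-H\xi_i),\quad v_i=Hu_i,\quad\int_0^tv_i=H^2\xi_i,\quad\bar u=\nu H\bar m,\quad\bar v=\nu H^2\bar m.$$

The stacked vector $(\xi_i-\bar\xi)_i$ starts at zero and has forcing of norm at most $\sqrt N$. Its unforced dynamics contract at rate at least $\kappa\lambda_2$. Thus

$$\|\xi_i-\bar\xi\|\le\frac{\sqrt N}{\kappa\lambda_2}\le\frac\varepsilon{2\gamma}.$$

This gives the integral bound, and also

$$\|u_i-\bar u\|\le\varepsilon,\qquad\|v_i-\bar v\|\le\varepsilon. \tag{15}$$

Since $\|\bar u\|,\|\bar v\|\le\nu$, part (a) follows.

(b) Fix $t$. Replacing $e$ by $-e$ if necessary, assume $e\cdot v_i\ge0$. Extend $\bar m$ by zero to negative times, and let

$$\phi(\zeta)=\nu\exp(-\zeta)\big(1-e\cdot\bar m(t-\zeta/\gamma)\big)\in[0,2],\qquad\zeta\ge0.$$

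Then

$$U:=\nu-e\cdot\bar u=\int_0^\infty\phi\,d\zeta,\qquad V:=\nu-e\cdot\bar v=\int_0^\infty\zeta\phi\,d\zeta\le2.$$

Since $\phi\le2$,

$$U^2=2\int_0^\infty\phi(\zeta)\int_0^\zeta\phi(\zeta')\,d\zeta'\,d\zeta\le4V.$$

Hence $|U-V|\le\max\{U,V\}\le2\sqrt V$. By (15),

$$|e\cdot(u_i-v_i)|\le2\sqrt V+2\varepsilon\le3\sqrt{V+\varepsilon}.$$

Again by (15), $V+\varepsilon\le1-e\cdot v_i\le1-(e\cdot v_i)^2$, which proves (b).

(c) Fix $t\in[t_1,t_2)$, and put $m=m_d(t)$ and $Z=\gamma(t-t_1)$. For $0\le\zeta\le Z$, Minkowski's inequality gives

$$2\big(1-m\cdot\bar m(t-\zeta/\gamma)\big)=\frac1N\sum_i\|\hat m_i(t-\zeta/\gamma)-m\|^2\le\Big(\eta+\frac{\omega_m\zeta}\gamma\Big)^2.$$

For $\zeta>Z$, the left side is at most 4.

Integrate against the probability densities $e^{-\zeta}$ and $\zeta e^{-\zeta}$, which correspond to $H$ and $H^2$. Both have second moment at most 6, and mass at most $(1+Z)e^{-Z}\le2e^{-Z/2}$ beyond $Z$. By (15), $u_i$ and $v_i$ are within $3\varepsilon$ of $H\bar m$ and $H^2\bar m$, respectively. So, for $b\in\{u_i,v_i\}$,

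$$2(1-m\cdot b)\le\big(\eta+\sqrt6\,\omega_m/\gamma\big)^2+8e^{-Z/2}+6\varepsilon\le\rho(t)^2.$$

The identity $2(1-m\cdot b)=\|b-m\|^2+(1-\|b\|^2)$ finishes the proof. ∎

### 4.3 Deployment and Alignment Guarantees

We can now state the second main result.

**Theorem 2.** Let every robot apply (10) and (12) with the command $v_i$ from (13), on a fixed connected undirected graph. For all initial attitudes and all measurable estimates $\hat m_i(t)\in\mathbb S^2$, the solution is unique and global, and the following hold.

(a) $\|\omega_i(t)\|\le18\gamma$ for all $t\ge0$.

(b) For all $t\ge0$,

$$\|p_{ij}(t)-p_{ij}(0)\|\le2(2+\varepsilon)\frac s\gamma,\qquad h(t)\ge h_0-(2+\varepsilon)\frac s\gamma.$$

(c) On any interval $[t_1,t_2)$ where (14) holds, whatever happened before $t_1$,

$$\|x_{B_i}(t)-m_d(t)\|\le8\eta+20\Big(\frac{\omega_m}\gamma+\sqrt\varepsilon\Big)+36e^{-\gamma(t-t_1)/5}.$$

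In particular, requirement (ii) of Problem 1 holds whenever $\gamma>(2+\varepsilon)s/h_0$. Requirement (i) holds if (14) holds from some time on and $8\eta+20(\omega_m/\gamma+\sqrt\varepsilon)\le2\sin(\delta^*/2)$.

*Proof.* Each $v_i$ is $C^1$ with $\|v_i\|\le1-\varepsilon$, so Proposition 3 applies.

(a) By (9), $\|x_B-v\|\le2\beta$. By Lemma 4(b), $|n\cdot\dot v|\le3\gamma\beta$. The three orthogonal components in (10) are therefore bounded by $\gamma$, $5\pi\gamma$ and $7\gamma$. Finally, $1+25\pi^2+49<18^2$.

(b) Since $\dot c_i=sv_i$,

$$p_i(t)-p_i(0)-s\int_0^t\bar v=s\int_0^t(v_i-\bar v)+r\big(n_i(t)-n_i(0)\big).$$

By Lemma 4(a), the right side has norm at most $(2+\varepsilon)r$. Subtract the same identity for robot $j$, and apply Lemma 1.

(c) Let $t'=t_1+\frac45(t-t_1)$. The function $\rho$ decreases and $\dot v_i=\gamma(u_i-v_i)$. So Lemma 4(c) gives the hypotheses of Lemma 3 on $[t',t]$ with the constant $\rho(t')$. Adding $\|v_i-m_d\|\le\rho(t')$ yields

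$$\|x_{B_i}(t)-m_d(t)\|\le8\rho(t')+12\cdot2^{-\gamma(t-t_1)},$$

which implies (c). The last assertion follows from $\|x_{B_i}-m_d\|=2\sin(\delta_i/2)$. ∎

For small $\varepsilon$, an angular rate of $37s/h_0$ therefore suffices for non-degeneracy. No controller can improve this order in the worst case, even with centralized information.

**Proposition 4.** If $0<W<s/h_0$, there is an initial state of four robots, with thickness $h_0$, from which every input satisfying $\|\omega_i\|\le W$ leads to a degenerate deployment.

*Proof.* Start from $\mathcal D(A,h_0)$, with robots 1 and 2 heading along $e_2$ and robots 3 and 4 along $-e_2$. Until $t_*=\pi/(2W)$, each heading has component at least $\cos(Wt)$ along its initial value. By time $t_*$, each robot has thus advanced at least $s/W$ in that direction. Consider

$$\det\Big[\frac{p_1-p_2}{2A},\ \frac{p_3+p_4-p_1-p_2}2,\ \frac{p_3-p_4}{2A}\Big].$$

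Initially it equals $2h_0$. At $t_*$, its outer columns are $e_1+O(1/A)$ and $e_3+O(1/A)$, uniformly over the inputs. Its middle column is bounded independently of $A$, and has second entry at most $2h_0-2s/W<0$. For large $A$ the determinant changes sign, so the robots are coplanar at some time. ∎

### 4.4 Reaching the Source

Theorem 2 holds for every estimate signal, hence along any solution of the loop closed through (2) and an estimator. No bound on $\dot m_d$ is needed for the next result. The Taylor estimate in its proof follows Acuaviva et al. (2024b).

Let $\sigma$ be $C^2$ with $\|\nabla^2\sigma\|\le M$, where $M>0$. Assume $h_1:=h_0-(2+\varepsilon)r>0$, and put

$$D_1=D_0+2(2+\varepsilon)r,\qquad\chi=\frac{h_1}{3D_1},\qquad G_0=\max\Big\{\frac{MD_1^3}{h_1^2},\ \frac{9Mr}\chi\Big\}.$$

**Corollary 1.** Consider a solution under the controller of Theorem 2, with $m_d$ given by (2). Suppose that there are levels $\sigma_0<\sigma_1$ such that:

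1. $\sigma>\sigma_0$ on the closed ball of radius $r$ about $p_c(0)$;
2. $\|\nabla\sigma\|\ge G_0$ at all points within distance $3r$ of $\{\sigma_0\le\sigma\le\sigma_1\}$;
3. $\|\bar m-m_d\|\le\chi/3$ whenever $\|\nabla\sigma(p_c)\|\ge G_0$.

Then $h(t)\ge h_1$ for all $t\ge0$, and $p_c(t)$ lies within $3r$ of $\{\sigma\ge\sigma_1\}$ for all $t\ge3(\sigma_1-\sigma_0)/(\nu s\chi G_0)$.

*Proof.* Theorem 2(b) and Lemma 1 give $h\ge h_1$ and $D\le D_1$. Let $G=\nabla\sigma(p_c)$, and suppose $\|G\|\ge G_0$. Taylor's theorem and $\sum_ix_i=0$ give

$$\|D^2L_\sigma-PG\|\le\tfrac12MD_1^3\le\tfrac12h_1^2\|G\|.$$

Hence $G\cdot D^2L_\sigma\ge\frac12G^\top PG>0$, so $m_d$ is defined. Also,

$$\|D^2L_\sigma\|\le\tfrac32\|PG\|\le\tfrac32D_1\sqrt{G^\top PG}.$$

Dividing these bounds gives $G\cdot m_d\ge\chi\|G\|$.

Consider the point $\hat c=\bar c+r(\bar u+\bar v)$. It satisfies $\|\hat c-p_c\|\le3r$ and $\|\hat c(0)-p_c(0)\|\le r$. By (13) and Proposition 3, its velocity is exactly $\nu s\bar m$. Whenever $\sigma(\hat c)\in[\sigma_0,\sigma_1]$, we have $\|G\|\ge G_0$, and so

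$$\frac d{dt}\sigma(\hat c)\ge\nu s\big(\tfrac23\chi\|G\|-3Mr\big)\ge\tfrac13\nu s\chi G_0.$$

Since $\sigma(\hat c)$ starts above $\sigma_0$, it is at least $\sigma_1$ by the stated time and cannot fall below $\sigma_1$ afterwards. ∎

For the field of Proposition 2, with estimates satisfying condition 3, the centroid eventually remains within $G_0/2+6r$ of the source and the deployment never degenerates.

## 5. Numerical Comparison

We evaluate the bounds on the first example of [BG]; no simulation is involved. Its data are $s=0.6$, $h_0^2=0.07$, $D_0=3.87$, $\omega_m=\pi/20$ and $\delta^*=0.4$.

| Statement about the controller (3) | Gain |
|---|---|
| Sufficient, as reported in [BG] | $413$ |
| Sufficient by Theorem 1(a), using only $C_*\le\pi$ | $7.2$ |
| Sufficient by Theorem 1(a), with $C_*\approx1.91$ | above $\approx4.38$ |
| Fails in some instance, by Theorem 1(b) | below $\approx4.33$ |

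The last row is a worst case over initial attitudes and references. It is consistent with the successful run at gain $0.55$ reported in [BG].

## 6. Conclusion

For a shared reference of bounded rate, the gain that logarithmic feedback needs is governed by the thickness of the swarm and not by its radius. We determined it up to the additive term $\omega_m/\pi$. Without the rate bound, no gain guarantees non-degeneracy. Steering each robot around a center with assignable velocity restores that guarantee for arbitrary estimates and initial attitudes, with an angular rate of optimal order.

The second design assumes exact kinematics, free roll, a common frame and continuous communication. Its consensus gain depends on the graph, and its alignment constants are not claimed to be optimal. Actuation errors, bank-angle limits and switching graphs remain to be studied.

## References

Acuaviva, A., Bautista, J., Yao, W., Jiménez, J., and García de Marina, H. (2024a). Resilient source seeking with robot swarms. *IEEE Conference on Decision and Control*.

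Acuaviva, A., García de Marina, H., and Jiménez, J. (2024b). Source-seeking problem with robot swarms. arXiv:2408.10152.

Bautista, J., et al. (2024). Fully distributed and resilient source seeking for robot swarms. Preprint.

Bautista, J. and García de Marina, H. (2024). SO(3) attitude controllers and the alignment of robots with non-constant 3D vector fields. arXiv:2406.14998.

[BG] Bautista, J. and García de Marina, H. (2025). Distributed 3D source seeking via SO(3) geometric control of robot swarms. arXiv:2510.06836.

Clarke, F.H., Ledyaev, Y.S., Sontag, E.D., and Subbotin, A.I. (1997). Asymptotic controllability implies feedback stabilization. *IEEE Transactions on Automatic Control*, 42.

Frew, E.W., Lawrence, D.A., and Morris, S. (2008). Coordinated standoff tracking of moving targets using Lyapunov guidance vector fields. *Journal of Guidance, Control, and Dynamics*, 31.

Hartley, R., Trumpf, J., Dai, Y., and Li, H. (2013). Rotation averaging. *International Journal of Computer Vision*, 103.

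Kia, S.S., Van Scoy, B., Cortés, J., Freeman, R.A., Lynch, K.M., and Martínez, S. (2019). Tutorial on dynamic average consensus. *IEEE Control Systems Magazine*, 39.

Lohmiller, W. and Slotine, J.-J.E. (1998). On contraction analysis for non-linear systems. *Automatica*, 34.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, 60.

Scardovi, L., Leonard, N., and Sepulchre, R. (2008). Stabilization of three-dimensional collective motion. arXiv:0806.3442.

Sepulchre, R., Paley, D.A., and Leonard, N.E. (2007). Stabilization of planar collective motion: all-to-all communication. *IEEE Transactions on Automatic Control*, 52.

Sun, Z., García de Marina, H., Anderson, B.D.O., and Yu, C. (2018). Collaborative target-tracking control using multiple autonomous fixed-wing UAVs with constant speeds. arXiv:1810.00182.

Xu, Y., Bautista, J., Hinojosa, J., and García de Marina, H. (2025). Distributed oscillatory guidance for formation flight of fixed-wing drones. Preprint.
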